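\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Super-Resolution at a Constant Cutoff, in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $k$ point sources in $\R^d$, at Euclidean distance at least $\Delta$ from one another, from noisy Fourier measurements. Huang and Kakade gave a polynomial-time algorithm whose frequencies are at most $O(\log(kd)/\Delta)$ in each coordinate. At the cutoff $O(1/\Delta)$, the known dimension-free bounds let the noise grow by a factor exponential in $k$. We determine the cost of removing the logarithm. For every integer $m$ from $1$ up to order $\log k$:
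\begin{itemize}
\item The cutoff $O(\sqrt m/\Delta)$ suffices for recovery with noise amplification $\exp(O(mk^{1/m}\log k))$, apart from polynomial factors. This holds in every dimension, with $\poly(k,d)$ nonadaptive measurements and $\poly(k,d)$ arithmetic operations.
\item If the cutoff is smaller by a constant factor and $d\ge m$, every method has noise amplification $\exp(\Omega(mk^{1/m}))$, even for positive sources.
\end{itemize}
Thus super-resolution at cutoff $\rho/\Delta$ requires measurements with $k^{\Theta(1/\rho^2)}$ correct bits. We obtain the corresponding law for every $\ell_p$ ball of frequencies with $p\ge2$. As an application, location mixtures with any known noise of bounded covariance have subexponential sample complexity at constant separation. The results follow from a lower bound for exponential sums in which the dimension does not appear.
\end{abstract}

\section{Introduction}

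We use the model of Huang and Kakade \cite{HK}. There are $k\ge3$ sources $\mu^{(1)},\dots,\mu^{(k)}\in[-1,1]^d$ with complex weights $w_{\min}\le|w_j|\le1$, and $\|\mu^{(j)}-\mu^{(j')}\|_2\ge\Delta$ for $j\ne j'$. The numbers $k$ and $\Delta$ are known. A measurement at the frequency $s\in\R^d$ returns a number $\wt f(s)$ with
\[
|\wt f(s)-f(s)|\le\epsilon_z,\qquad f(s)=\sum_{j=1}^k w_je^{i\pi\ip{\mu^{(j)}}{s}}.
\]
The \emph{cutoff} of a method is the largest value of $\|s\|_\infty$ that it uses.

\begin{definition}[Noise amplification]
A method has noise amplification $\kappa$ if, whenever $\epsilon_z\le1/\kappa$, it returns points that satisfy $\max_j\|\wh\mu^{(j)}-\mu^{(j)}\|_2\le\kappa\epsilon_z$ after relabeling.
\end{definition}

So $\log\kappa$ measures the number of correct bits that the instrument must deliver. On the line, the cutoff $O(1/\Delta)$ is enough for polynomial $\kappa$ \cite{Ingham36,Donoho,CFG,Moitra}. Huang and Kakade showed that this remains true in $\R^d$ at the cutoff $O(\log(kd)/\Delta)$. They also observed that super-resolution applies to learning mixtures, and proposed log-concave mixtures as a target.

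The cutoff, however, is a property of the instrument, and it does not grow with the number of sources. We therefore fix the cutoff at $\rho/\Delta$ and ask how much precision is needed as $k$ and $d$ grow. This is outside the reach of the analysis in \cite{HK}, which needs the columns of the Vandermonde matrix to be nearly orthogonal. Here they can be nearly dependent.

\subsection{This work}

\begin{theorem}[Informal statement of Theorems \ref{thm:alg} and \ref{thm:law}]
Let $\rho$ be at least a universal constant and at most of order $\sqrt{\log k/\log\log k}$. In all dimensions $d\gtrsim\rho^2$, the best possible noise amplification at cutoff $\rho/\Delta$ is
\[
\exp\big(k^{\Theta(1/\rho^2)}\big),
\]
apart from polynomial factors in $d$, $1/\Delta$ and $1/w_{\min}$. It is attained with $\poly(k,d)$ measurements and arithmetic operations.
\end{theorem}

In particular, for every $\delta>0$, a cutoff $O_\delta(1/\Delta)$ and about $k^\delta$ bits of precision suffice in every dimension.

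The lower bound comes from packing the sources into a subspace of dimension $m\asymp\rho^2$. The content of the theorem is that, up to constants in $m$, no configuration in any dimension is worse. This cannot be shown by projecting to $m$ dimensions, since a projection to constant dimension generally destroys the separation.

Our main tool is Theorem \ref{thm:ineq}. It says that $|f(s)|\ge\exp(-O(mk^{1/m}\log k))\|w\|_1$ at some frequency with $\|s\|_\infty=O(\sqrt m/\Delta)$ and $\|s\|_2=O(m/\Delta)$. The Euclidean bound is also free of $d$. It yields the law $\exp(k^{\Theta(1/\rho)})$ for a Euclidean ball of frequencies, and the results on mixtures in Section \ref{sec:mix}. These last two consequences are statements about information, and we do not claim efficient algorithms for them.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & cutoff & noise amplification & measurements, runtime\\ \hline
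Huang--Kakade \cite{HK} & $\log(kd)/\Delta$ & $\poly(k)$ & $\poly(k,d)$\\ \hline
Interpolation bounds \cite{Li,GN} & $1/\Delta$ & $\exp(\wt O(k))$ & --\\ \hline
\textbf{This work} & $C\sqrt m/\Delta$ & $\exp(O(mk^{1/m}\log k))$ & $\poly(k,d)$\\ \hline
\textbf{Lower bound} & $c\sqrt m/\Delta$ & $\exp(\Omega(mk^{1/m}))$ & unlimited\\ \hline
\end{tabular}
\caption{Polynomial factors in $d$, $1/\Delta$ and $1/w_{\min}$ are omitted from the amplification. The second row gives the dependence on $k$ of the known bounds on condition numbers.}
\end{table}

\subsection{Comparison to related work}

\textbf{Algorithms in high dimension.} Our algorithm keeps the design of \cite{HK}: it measures on a random sumset and then applies the matrix pencil method \cite{HS}. Only the sampling distribution and its analysis are essentially different. Jin, Liu and Song \cite{JLS} obtain near-linear time in constant dimension. Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ} obtain near-linear time in all dimensions, using frequencies of Euclidean norm about $d^{5/2}\log k/\Delta$. These algorithms have polynomial amplification, and their cutoffs grow with $k$ or $d$.

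\medskip\noindent
\textbf{Ingham inequalities.} Kunis, M\"oller, Peter and von der Ohe \cite{KMPO} prove full rank of the Vandermonde matrix at cutoff $O(\log d/\Delta_\infty)$, where the $\ell_\infty$ separation $\Delta_\infty$ may be as small as $\Delta/\sqrt d$. See \cite{Li} for quantitative bounds on cubes and balls. Moitra \cite{Moitra} and Chen and Moitra \cite{CM} show that recovery is badly unstable below a critical cutoff in dimensions one and two.

\medskip\noindent
\textbf{Interpolation bounds.} Without a condition on the cutoff, Li \cite{Li} bounds the least singular value with an exponent equal to the number of nearby sources, which may be of order $k$. Smaller exponents are known under geometric assumptions such as general position \cite{Li,DB}. The closest dimension-free result that we know is due to Gassiat and Naulet \cite{GN}. For Gaussian frequencies of standard deviation $1/(\Delta\sqrt k)$, they bound the least eigenvalue of the Gram matrix below by $e^{-26k}/k^2$. To our knowledge, no dimension-free bound subexponential in $k$ was known at cutoff $O(1/\Delta)$.

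\medskip\noindent
\textbf{Mixtures.} For spherical Gaussians, separation of order $\sqrt{\log k}$ is the threshold for polynomial sample complexity \cite{RV}. Liu and Li \cite{LL} give efficient algorithms at polylogarithmic separation for noise satisfying a Poincar\'e inequality. The Fourier methods in \cite{Qiao,KKLZ} cover other noise, in low dimension or under slow Fourier decay. Our lower bound is a moment-matching construction of the kind used in \cite{RV,Qiao}.

\medskip\noindent
\textbf{Borrowed ideas.} We select a scale at which a growth function doubles, as in Kleiner's proof of Gromov's theorem \cite{Kleiner}. We then construct an almost commuting operator, as in Connes's F\o lner condition \cite{Connes}. The proof also uses Shearer's counting argument \cite{CGFS}, Ingham's infinite products \cite{Ingham34}, the comparison between skew information and quantum Fisher information \cite{Luo}, and the fact that perturbed identity matrices have high rank \cite{Alon}.

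\subsection{Notation}

Logarithms are natural. The letters $C,c$ denote positive universal constants that may change from line to line; we do not optimize them. Throughout, $m$ is an integer with $1\le m\le\log k$, and
\[
\Lambda_m=\exp\big(mk^{1/m}\log k\big).
\]
Note that $mk^{1/m}\ge\log k$. We write $\gamma_\tau$ for the Gaussian measure $\mathcal N(0,\tau I)$ and for its density, and $\alpha|_Q$ for the restriction of a measure $\alpha$ to $Q$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\sigma_k$ is the $k$th largest singular value.

\section{Warm-up}

\subsection{The $m$-dimensional case: why precision is needed}

\begin{lemma}[Two indistinguishable signals]\label{lem:lower}
Let $d\ge m$, $k\ge60^m$ and $\Delta\le1/(10k)$. There are two signals, each with $k$ sources that are $\Delta$-separated and lie in $[-1,1]^m\times\{0\}$, with the following properties. Their weights lie in $[1/3,1]$ and have the same sum. Some source of the first is at distance at least $\Delta$ from all sources of the second. Their measurement functions satisfy
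\[
|f(s)-f'(s)|\le\exp(-mk^{1/m}/40)\qquad\text{whenever}\quad\sum_{a\le m}|s_a|\le\frac{m^{3/2}}{250\Delta}.
\]
\end{lemma}

\begin{proof}
Let $k'=\lceil k/2\rceil$ and $N=(k')^{1/m}\ge k^{1/m}/2\ge30$, and put $r=3N/\sqrt m$. The unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. So a maximal $1$-separated subset of $[-r,r]^m$ contains $k'$ points $x_1,\dots,x_{k'}$.

Let $t=\lfloor mN/4\rfloor$. Since $\binom{t+m}{m}\le(e(t+m)/m)^m<k'$, some nonzero real vector $\xi$ satisfies $\sum_j\xi_jP(x_j)=0$ for all polynomials $P$ of degree at most $t$. Scale and relabel so that $\xi_1=\|\xi\|_\infty=1$. For $s$ as in the statement, $\pi\Delta|\ip{s}{x_j}|\le(t+1)/(2e)$. Taylor's theorem gives
\[
\Big|\sum_j\xi_je^{i\pi\Delta\ip{s}{x_j}}\Big|\le N^m2^{-mN/4}\le e^{-mN/20}.
\]

Let $\alpha'=\frac23\sum_{j\ge2}\delta_{\Delta x_j}$ and $\alpha=\alpha'+\frac13\sum_j\xi_j\delta_{\Delta x_j}$. The first signal is $\alpha$ plus the translate of $\alpha'$ by $(2r+1)\Delta e_1$. The second is obtained by exchanging $\alpha$ and $\alpha'$. If $k$ is even, add to both a unit mass at $-(r+1)\Delta e_1$. The source $\Delta x_1$ has the required property.
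\end{proof}

\subsection{The multivariate case: two uses of low rank}

Let $g(s)=\sum_jw_je^{i\ip{s}{x_j}}$ have at most $k$ terms. Every matrix with entries $g(s_i+s'_l)$ has rank at most $k$. This has the following consequence.

\begin{lemma}[Large values spread]\label{lem:spread}
Let $(s,s')$ be a random pair with $|g(s+s')|\ge\eta>0$ almost surely. Let $s''$ have the law of $s'$ and be independent of $s$. Then $\PP(|g(s+s'')|\ge\eta/k)\ge1/(2k^2)$.
\end{lemma}

\begin{proof}
Take $k+1$ independent copies $(s_i,s_i')$. The matrix $[g(s_i+s'_l)]$ is singular, so it is not strictly diagonally dominant. Hence one of its $k(k+1)$ off-diagonal entries has modulus at least $\eta/k$. Each of these entries has the law of $g(s+s'')$.
\end{proof}

The second use removes the phases of the weights from the problem. For a vector $p\ge0$ and a finite positive measure $\alpha$ on $\R^d$, define
\begin{equation}\label{eq:A}
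v(s)=\big(\sqrt{p_j}\,e^{i\ip{s}{x_j}}\big)_j,\qquad A_p(\alpha)=\int v(s)v(s)^*\,d\alpha(s).
\end{equation}
Call a matrix $\Phi\succeq0$ \emph{nearly diagonal} if $\sum_{i\ne j}|(\Phi^{1/2})_{ij}|^2\le\frac14\tr\Phi$.

\begin{lemma}[Nearly diagonal matrices prevent cancellation]\label{lem:sign}
Let $p_j=|w_j|$. If $\Phi$ is nearly diagonal and $\Phi\preceq A_p(\alpha)$, then
\[
\iint|g(s-s')|^2\,d\alpha(s)\,d\alpha(s')\ge\frac{(\tr\Phi)^2}{4k}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the diagonal unitary matrix of the phases of the $w_j$, and put $A=A_p(\alpha)$ and $B=\Phi^{1/2}$. Since $v(s')^*Sv(s)=g(s-s')$, the integral equals
\[
\tr(SAS^*A)\ge\tr(S\Phi S^*\Phi)=\|SBS^*B\|_F^2\ge\frac1k|\tr(SBS^*B)|^2.
\]
The last trace is $\sum_{i,j}S_{ii}\overline{S_{jj}}|B_{ij}|^2$. Its modulus is at least $(\frac34-\frac14)\tr\Phi$.
\end{proof}

So the Gram matrix need not be well conditioned. It only has to dominate one nearly diagonal matrix, which may be supported on a few of the sources.

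To find such a matrix we use $\log\det(I+A_p(\alpha))$ as a measure of the numerical rank. We take $\alpha$ to be a truncated Gaussian of large mass, and we localize $p$ around one source. If no nearly diagonal matrix is available, the heat equation forces the numerical rank to grow as it would in a dimension much larger than $m$. But the rank never exceeds $k$, so this growth cannot persist over a range of scales of ratio $k^{1/m}$. Section \ref{sec:key} makes this precise.

\section{Main Results}

\subsection{The algorithm}

Let $\beta$ be the density of the mean of four independent uniform variables on $[-1,1]$, and let $h=\min\{1/2,1/\Delta\}$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.}\quad\textbf{Input:} $R$, $n$, and access to $\wt f$.\quad\textbf{Output:} $\wh\mu^{(1)},\dots,\wh\mu^{(k)}$.
\begin{enumerate}
\item \textbf{Sample.} Draw $s^{(1)},\dots,s^{(n)}\in\R^d$, with all coordinates independent and distributed as $R$ times a sample from $\beta$.
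\item \textbf{Measure.} With $e_0=0$, form $\wt H_a=[\wt f(s^{(i)}+s^{(l)}+he_a)]_{i,l\le n}$ for $a=0,\dots,d$.
\item \textbf{Form the pencils.} Let the columns of $P$ and $Q$ be the $k$ leading left and right singular vectors of $\wt H_0$. Put $\wt M_a=(P^*\wt H_aQ)(P^*\wt H_0Q)^{-1}$.
\item \textbf{Estimate.} Draw independent standard complex Gaussians $z_1,\dots,z_d$. Compute unit eigenvectors $u_1,\dots,u_k$ of $\sum_{a\ge1}z_a\wt M_a$. Put $\wh\mu^{(j)}_a=\arg(u_j^*\wt M_au_j)/(\pi h)$.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm takes at most $(d+1)n^2$ measurements, and its cutoff is at most $2R+h$. Define $V=[e^{i\pi\ip{\mu^{(j)}}{s^{(i)}}}]_{i,j}$, $W=\diag(w_j)$ and $D_a=\diag(e^{i\pi h\ip{\mu^{(j)}}{e_a}})$. The noiseless matrices are $H_a=VD_aWV^\top$. As in \cite{HK}, we count a matrix decomposition as a cubic number of arithmetic operations, and the weights can be fitted afterwards by least squares.

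\subsection{Guarantees}

\begin{theorem}[Dimension-free lower bound for exponential sums]\label{thm:ineq}
There are universal constants $C_*,C\ge1$ with the following property. Let
\[
\K_m=\big\{s\in\R^d:\ \|s\|_\infty\le C_*\sqrt m/\Delta,\ \ \|s\|_2\le C_*m/\Delta\big\}.
\]
For every $d$, every $\Delta$-separated set $\mu^{(1)},\dots,\mu^{(k)}\in\R^d$ and every $w\in\C^k$,
\[
\max_{s\in\K_m}\Big|\sum_jw_je^{i\pi\ip{\mu^{(j)}}{s}}\Big|\ \ge\ \Lambda_m^{-C}\,\|w\|_1 .
\]
\end{theorem}

\begin{theorem}[Recovery]\label{thm:alg}
Let $\delta\in(0,1/2)$. Run Algorithm 1 with $R=2C_*\sqrt m/\Delta$ and $n=\lceil k^C\log(1/\delta)\rceil$. Its cutoff is $O(\sqrt m/\Delta)$, and it uses $d\cdot\poly(k,\log(1/\delta))$ measurements and arithmetic operations. With probability at least $1-\delta$ it recovers the sources with noise amplification
\begin{equation}\label{eq:kappa}
\kappa=\Big(\frac{d\,\Lambda_m}{\delta\,w_{\min}\min\{\Delta,1\}}\Big)^{C}.
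\end{equation}
\end{theorem}

For $2\le p\le\infty$, suppose that $\wt f$ is given on the whole ball $\|s\|_p\le\rho/\Delta$. Let $\epsilon^*_p$ be the supremum of the noise levels at which some estimator locates all sources to within $\Delta/3$, for every signal with $w_{\min}=1/3$.

\begin{theorem}[Cutoff versus precision]\label{thm:law}
Define $q\in[1,2]$ by $1/q=1/2+1/p$. Suppose that $C\le\rho^q\le c\log k/\log\log k$, that $d\ge C\rho^q$, and that $\Delta\le1/(10k)$. Then
\[
k^{c/\rho^q}\ \le\ \log(1/\epsilon_p^*)\ \le\ k^{C/\rho^q}+C\log(d/\Delta).
\]
For $p=\infty$, where $q=2$, Algorithm 1 attains the upper bound with probability $0.99$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Delete the zero weights and normalize $\|w\|_1=1$. Relabel so that $|w_1|\ge1/k$. Let $K$ be the constant of Lemma \ref{lem:main}, and put $x_j=\sqrt{Km}\,(\mu^{(j)}-\mu^{(1)})/\Delta$. Lemma \ref{lem:mid} gives a point $s$ with $\|s\|_\infty\le10$ and $\|s\|_2^2\le280m$ at which
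\[
\Big|\sum_jw_je^{i\ip{s}{x_j}}\Big|\ge\exp\big(-Cmk^{1/m}\log(kd)\big).
\]
The frequency $\sqrt{Km}\,s/(\pi\Delta)$ proves the theorem with $\log(kd)$ in place of $\log k$.

To remove $d$, apply this version to the projections of the sources onto the subspace $\R^I\oplus\mathcal W$ of Lemma \ref{lem:dim}. Use an orthonormal basis that contains $\{e_a:a\in I\}$. The dimension is at most $5k^6$ and the separation is at least $\Delta/2$. The resulting frequency has Euclidean norm at most $Cm/\Delta$. Its coordinates in $I$ are at most $C\sqrt m/\Delta$, and its other coordinates are at most $Cm/(k\Delta)\le C\sqrt m/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
By Lemma \ref{lem:sample}, with probability $1-\delta/2$ we have $\sigma_k(H_0)\ge w_{\min}\sigma_k(V)^2\ge w_{\min}\Lambda_m^{-C}$. Apply Lemma \ref{lem:pencil} with failure probability $\delta/2$.
\end{proof}

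\begin{proof}[Proof of Theorem \ref{thm:law}]
On $3\K_m$ we have $\|s\|_p\le\|s\|_2^{2/p}\|s\|_\infty^{1-2/p}\le3C_*m^{1/q}/\Delta$. Take $m=\lfloor(\rho/5C_*)^q\rfloor$ and use Lemma \ref{lem:aperture}, or Theorem \ref{thm:alg} if $p=\infty$. In the stated range, $Cmk^{1/m}\log k\le k^{C'/\rho^q}$. This proves the upper bound.

For the lower bound take $m=\lceil(250\rho)^q\rceil$. By H\"older's inequality, every $s$ in the ball satisfies $\sum_{a\le m}|s_a|\le m^{1-1/p}\rho/\Delta\le m^{3/2}/(250\Delta)$. So the two signals of Lemma \ref{lem:lower} can produce the same data at noise level $\exp(-mk^{1/m}/40)$. No output is within $\Delta/3$ of both.
\end{proof}

\subsection{Key Lemmas}\label{sec:key}

Lemmas \ref{lem:pencil}--\ref{lem:aperture} deduce recovery from Theorem \ref{thm:ineq}. The remaining lemmas prove Theorem \ref{thm:ineq} and do not use the first three.

\paragraph{From the inequality to recovery.} The first lemma is a standard perturbation argument.

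\begin{lemma}[Stability of the pencil]\label{lem:pencil}
Let $s^{(1)},\dots,s^{(n)}$ be any frequencies for which $\sigma_k(H_0)\ge\eta$, where $0<\eta\le1$. With probability at least $1-\delta$, Steps 2--4 have noise amplification $\kappa_0^C$, where $\kappa_0=nkd/(\eta\delta\min\{\Delta,1\})$.
\end{lemma}

\begin{proof}
Write $\lesssim$ for an inequality up to a factor $\kappa_0^{O(1)}$. We have $\|\wt H_a-H_a\|\le n\epsilon_z$, and hence $\sigma_k(P^*H_0Q)\ge\eta-2n\epsilon_z\ge\eta/2$. So $U=P^*V$ satisfies $\|U\|,\|U^{-1}\|\lesssim1$. Moreover $(P^*H_aQ)(P^*H_0Q)^{-1}=UD_aU^{-1}$, which gives $\|\wt M_a-UD_aU^{-1}\|\lesssim\epsilon_z$.

Let $Y=\sum_{a\ge1}z_aD_a$. The difference of two diagonal entries of $Y$ is a complex Gaussian of variance at least $(2h\Delta)^2$. So with probability $1-\delta$, all these differences are at least $\theta=h\Delta\sqrt\delta/k$ in modulus, and $\|z\|_1\le2d/\delta$. Then $U^{-1}(\sum z_a\wt M_a)U=Y+N$ with $\|N\|\lesssim\epsilon_z$, and we may assume $\|N\|\le\theta/(4k)$.

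By Gershgorin's theorem, exactly one eigenvalue of $Y+N$ lies within $\theta/4$ of each $Y_{jj}$. Its unit eigenvector $\xi$ satisfies $\|\xi-\xi_je_j\|_2\le2\|N\|/\theta$. Since $u_j$ is proportional to $U\xi$, it follows that $|u_j^*\wt M_au_j-(D_a)_{jj}|\lesssim\epsilon_z$. Finally, $\pi h\mu^{(j)}_a\in[-\pi/2,\pi/2]$ and $1/h\le2\sqrt d$.
\end{proof}

The next lemma uses both of the constraints that define $\K_m$.

\begin{lemma}[Random frequencies suffice]\label{lem:sample}
With $R$ and $n$ as in Theorem \ref{thm:alg}, $\sigma_k(V)\ge\Lambda_m^{-C}$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Fix a unit vector $\xi\in\C^k$, and let $f_\xi$ be the measurement function with weights $\xi$. Theorem \ref{thm:ineq} gives $s^0\in\K_m$ with $|f_\xi(s^0)|\ge\eta:=\Lambda_m^{-C}$. Put $t_a=s^0_a/R$, so that $|t_a|\le1/2$ and $\sum_at_a^2\le m$.

Let $b$ have independent coordinates, where $b_a$ is $R(1-|t_a|)/4$ times the sum of two independent uniform variables on $[-1,1]$. Let $b'$ be an independent copy. Lemma \ref{lem:spread}, applied to the pair $(s^0+b,-b)$, shows that the set $G=\{|f_\xi|\ge\eta/k\}$ contains $s^0+b-b'$ with probability at least $1/(2k^2)$.

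The $a$th coordinate of $(s^0+b-b')/R$ has density $\beta_{t_a}$, where
\[
\beta_t(u)=\frac1{1-|t|}\,\beta\Big(\frac{u-t}{1-|t|}\Big).
\]
This density is supported in $[-1,1]$. On that interval the cubic spline $\beta$ satisfies $\beta(u)\asymp(1-|u|)^3$ and $|\beta'(u)|\le C(1-|u|)^2$. Also $1-|u-t|/(1-|t|)\le2(1-|u|)$ for $|t|\le1/2$. Differentiating in $t$ therefore gives $|\beta_t(u)-\beta(u)|\le C|t|(1-|u|)^2$, and so $\int\beta_t^2/\beta\le1+Ct^2$. By Cauchy--Schwarz,
\[
\PP(s^{(1)}\in G)\ge\frac1{4k^4}\prod_a(1+Ct_a^2)^{-1}\ge\frac{e^{-Cm}}{4k^4}\ge k^{-C}.
\]

The unit sphere of $\C^k$ has a net of radius $\eta/(2k^{3/2})$ and size $\exp(k^{O(1)})$. By a union bound, with probability $1-\delta/2$ every point $\xi$ of the net has $\|V\xi\|_\infty\ge\eta/k$. Then $\|V\xi\|_\infty\ge\eta/(2k)$ on the whole sphere.
\end{proof}

\begin{lemma}[Recovery from a small set of frequencies]\label{lem:aperture}
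Given $\wt f$ on $3\K_m$, there is a deterministic estimator with noise amplification \eqref{eq:kappa}, with $\delta=1/4$.
\end{lemma}

\begin{proof}
Choose $k$ frequencies in $\K_m$ that maximize $|\det V|$. The maximum is positive by Theorem \ref{thm:ineq}. By Cramer's rule, the row belonging to any $s\in\K_m$ is a combination of the rows of $V$ with coefficients of modulus at most $1$. So $\|V\xi\|_1\ge\Lambda_m^{-C}\|\xi\|_1$ for all $\xi$. Hence $\sigma_k(H_0)\ge2\eta$ for a suitable $\eta=w_{\min}\Lambda_m^{-C}$.

The estimator picks any $k$ frequencies in $\K_m$ with $\sigma_k(\wt H_0)\ge3\eta/2$. When $k\epsilon_z\le\eta/2$ such frequencies exist, and they satisfy the hypothesis of Lemma \ref{lem:pencil}. Steps 2--4 then succeed with probability $3/4$.

To remove the randomness, consider the law of the output, in the metric $\max_j\|\cdot\|_2$ minimized over relabelings. Return the center of a smallest ball of probability at least $3/4$. This ball meets the ball of the guaranteed radius around the truth, so the error at most doubles.
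\end{proof}

\paragraph{A potential that measures numerical rank.} From now through Lemma \ref{lem:mid},
\[
g(s)=\sum_jw_je^{i\ip{s}{x_j}},\qquad\|w\|_1=1,\qquad|w_1|\ge1/k,\qquad x_1=0,
\]
with at most $k$ terms, all nonzero. We work at an integer scale $T\ge T_0=\lceil C_0\log(kd)\rceil$ and put $L=mT$. The constant $C_0$ is chosen last. The constants in Lemmas \ref{lem:edge}--\ref{lem:comm} do not depend on it, provided that it is large enough.

For $p\ge0$ with $\sum_jp_j\le1$, define $F_p(\alpha)=\log\det(I+A_p(\alpha))$ with $A_p$ as in \eqref{eq:A}. Translating $\alpha$ conjugates $A_p(\alpha)$ by a diagonal unitary matrix, so $F_p$ is translation invariant. With $A=A_p(\alpha)$ and $A'=A_p(\alpha')$, the \emph{gain} of $\alpha'$ over $\alpha$ is
\[
F_p(\alpha'\mid\alpha):=F_p(\alpha+\alpha')-F_p(\alpha)=\log\det\big(I+A'^{1/2}(I+A)^{-1}A'^{1/2}\big).
\]
These formulas show that the gain increases with $\alpha'$, decreases with $\alpha$, and lies between $0$ and $\alpha'(\R^d)$. They also show that $F_p(t\alpha'\mid t\alpha)$ increases with $t>0$.

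The next lemma says that restricting the frequencies to a cube costs only a factor $e^{O(m)}$.

\begin{lemma}[Moving the faces of a box]\label{lem:edge}
Let $\tau\le2/T$ and $E\le3L$, and write $F(Q)=F_p(e^E\gamma_\tau|_Q)$.
\begin{enumerate}
\item[(a)] $F(\R^d)+1\le e^{240m}\big(F([-1,1]^d)+1\big)$.
\item[(b)] Let $Q=y+[-2,2]^d$ with $y\in[-1,1]^d$. Let $Q^{a,+}$ and $Q^{a,-}$ be obtained by replacing the $a$th side of $Q$ by $[-3,3]$ and by $[-1,1]$. Then
\[
\sum_{a=1}^d\big(F(Q^{a,+})-F(Q^{a,-})\big)\le600m\big(F(Q)+e^{E-3L}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider boxes $Q=\prod_a[-l_a,r_a]$ with $l_a,r_a\ge0$.

\emph{Concavity.} We first show that $F$ is concave in $r_a$, and likewise in $l_a$. Fix $r\ge0$ and $t,\varepsilon>0$. We compare the gain from moving the face from $r+t$ to $r+t+\varepsilon$ with the gain from moving it from $r$ to $r+\varepsilon$. The ratio $\gamma_\tau(s+te_a)/\gamma_\tau(s)$ is a decreasing function of $s_a$. Let $\theta\le1$ be its value at $s_a=r$.

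Translate the first configuration by $-te_a$. Its added measure is then at most $\theta$ times the added measure of the second configuration. Its base measure is at least $\theta$ times the base measure of the second. By the properties of the gain, the first gain is at most the second. This proves concavity.

\emph{Counting.} Suppose that all $l_a,r_a\ge u\ge1$. Let $S_a=\{s\in Q:|s_a|>u/2\}$ and $\Gamma_a=F(Q)-F(Q\setminus S_a)$. By concavity,
\begin{equation}\label{eq:face}
\partial_{r_a}F\le2\Gamma_a/u,\qquad\partial_{l_a}F\le2\Gamma_a/u.
\end{equation}
Partition $Q$ into cells according to membership in the sets $S_a$, and order the cells. Let $\phi(B)$ be the gain of the cell $B$ over the earlier cells. Then $F(Q)=\sum_B\phi(B)$. Since gains decrease with the base, $\Gamma_a\le\sum_{B\subset S_a}\phi(B)$.

Put $n_0=120m/u^2$ and $j=\lfloor n_0\rfloor+1$. The set of points lying in more than $n_0$ of the $S_a$ has $\gamma_\tau$-measure at most
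\[
\big(2de^{-u^2T/16}\big)^j\le e^{-ju^2T/20}\le e^{-3L-u^2T/40}.
\]
The cells in this set have total gain at most their mass, and each is counted at most $d$ times. Every other cell is counted at most $n_0$ times. Since $de^{-u^2T/40}\le u^{-2}$, we obtain
\begin{equation}\label{eq:shearer}
\sum_a\Gamma_a\le\frac{120m}{u^2}\big(F(Q)+e^{E-3L}\big).
\end{equation}

\emph{Conclusion.} For $Q=[-u,u]^d$, \eqref{eq:face} and \eqref{eq:shearer} give $\frac{d}{du}\log(F+1)\le480m/u^3$. Integrating over $u\ge1$ proves (a).

For (b), take $u=1$. Then $F(Q)-F(Q^{a,-})\le\Gamma_a$. Passing from $Q$ to $Q^{a,+}$ moves two faces by a total distance $2$. The joint gain is at most the sum of the two separate gains, which is at most $4\Gamma_a$ by concavity and \eqref{eq:face}. Now apply \eqref{eq:shearer}.
\end{proof}

\paragraph{Choosing the scale.} We localize around $x_1=0$ with the function
\[
u_T(x)=\prod_{a=1}^d\prod_{i\ge0}\cos\Big(\frac{x_a}{4^iT}\Big)^{2^{i+1}T}=e^{-T\,U(x/T)},\qquad U(y)=-\sum_{a}\sum_{i\ge0}2^{i+1}\log\big|\cos(y_a/4^i)\big|.
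\]
It is nonnegative, and it is the characteristic function of a random vector $\zeta_T$ whose coordinates are independent weighted sums of random signs. Summing the weights and their squares gives
\begin{equation}\label{eq:zeta}
\|\zeta_T\|_\infty\le4,\qquad\EE e^{\ip{\theta}{\zeta_T}}\le e^{3\|\theta\|_2^2/(2T)}.
\end{equation}
If $\lambda$ is a power of $4$, then
\begin{equation}\label{eq:U}
U(y/\lambda)\le\lambda^{-1/2}U(y),\qquad\sum_a\min\{y_a^2,\lambda\}\le16\lambda^{3/4}U(y).
\end{equation}
The first inequality follows by shifting the index $i$. For the second, a coordinate with $|y_a|\le1$ contributes at least $y_a^2$ to $U$. A coordinate with $|y_a|>1$ contributes at least $|y_a|^{1/2}/16$, through the index $i$ with $|y_a|/4^i\in(1/4,1]$. It remains to use $\min\{y_a^2,\lambda\}\le|y_a|^{1/2}\lambda^{3/4}$.

We now fix $\lambda$ to be a sufficiently large universal power of $4$.

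\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\psi(s)=\sum_j\zeta_je^{-i\ip{s}{x_j}}$, where $\|\zeta\|_1\le1$ and the sum is over indices with $U(x_j/T)\le5m$. Let $\tau\le2/T$ and $1/(\lambda T)\le\tau'\le2/(\lambda T)$. Then
\[
\int_{[-3,3]^d}|\psi|^2\,d\gamma_\tau\le k\,e^{\lambda L/8}\,\|\psi\|_{L^2(\gamma_{\tau'})}+e^{-5L}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\mathcal N(0,\tau)$ conditioned on $[-3,3]$, and let $\varphi$ be its characteristic function. With $z^{ij}=x_i-x_j$, the left side is at most
\begin{equation}\label{eq:target}
\int|\psi|^2\,d\nu^{\otimes d}=\sum_{i,j}\zeta_i\overline{\zeta_j}\prod_a\varphi(z^{ij}_a).
\end{equation}

\emph{A Poisson expansion.} Define $b_n$ by $\varphi(z)e^{\tau'z^2/2}=\sum_{n\ge0}b_n(\tau'z^2/2)^n/n!$. The even moments of $\nu$ are at most those of $\mathcal N(0,\tau)$. Comparing Taylor coefficients gives $|b_n|\le(1+\tau/\tau')^n\le(3\lambda)^n$. Lemma \ref{lem:hermite} gives the second bound $|b_n|\le e^{9/(2\tau')}\le e^{5\lambda T}$.

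For a multi-index $\mathbf n$, put $b_{\mathbf n}=\prod_ab_{n_a}$ and $\omega(\mathbf n)=\sum_a\min\{n_a,5\lambda T\}$. With $\ell=\log(3\lambda)$ we have $|b_{\mathbf n}|\le e^{\ell\omega(\mathbf n)}$. Moreover $\prod_a\varphi(z_a)=\EE\,b_{\mathbf N}$, where the $N_a$ are independent Poisson variables with means $\tau'z_a^2/2$.

\emph{Large indices.} For $z=z^{ij}$, the Poisson moment generating function and \eqref{eq:U} give
\begin{align*}
\log\EE\,e^{(\ell+1)\omega(\mathbf N)}&\le\sum_a\min\{9z_a^2/T,\ 5(\ell+1)\lambda T\}\\
&\le10\ell T\sum_a\min\{(z_a/T)^2,\lambda\}\le3200\,\ell\lambda^{3/4}L.
\end{align*}
Put $t=(3200\,\ell\lambda^{3/4}+5)L$. The indices with $\omega(\mathbf n)>t$ then contribute at most $e^{-5L}$ to \eqref{eq:target}. All other indices satisfy $|b_{\mathbf n}|\le e^{\ell t}\le e^{\lambda L/8}$, by the choice of $\lambda$.

\emph{Small indices.} Define real unit vectors $\Theta(z)$ in $\ell^2$ of the multi-indices by
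\[
\Theta(z)_{\mathbf n}=\prod_ae^{-\tau'z_a^2/4}\,\frac{(z_a\sqrt{\tau'/2})^{n_a}}{\sqrt{n_a!}}.
\]
Then $\Theta(z)_{\mathbf n}^2=\PP(\mathbf N=\mathbf n)$ and $\ip{\Theta(z)}{\Theta(z')}=e^{-\tau'\|z-z'\|_2^2/4}$. The remaining part of \eqref{eq:target} equals $\tr(BM)$, where
\[
B=\diag\big(b_{\mathbf n}1_{\omega(\mathbf n)\le t}\big),\qquad M=\sum_{i,j}\zeta_i\overline{\zeta_j}\,\Theta(z^{ij})\Theta(z^{ij})^\top.
\]
The operator $M$ has rank at most $k^2$, and $\|M\|_F^2=\int|\psi|^4\,d\gamma_{\tau'}\le\int|\psi|^2\,d\gamma_{\tau'}$. The bound $|\tr(BM)|\le\|B\|\cdot k\|M\|_F$ finishes the proof.
\end{proof}

Let $p^T_j=|w_j|u_T(x_j)$, and abbreviate $A_T=A_{p^T}$ and $F_T=F_{p^T}$. We will use the following consequence of $p_1^T\ge1/k$ several times:
\begin{equation}\label{eq:one}
\|A_T(e^E\gamma_\tau|_Q)\|\ge e^E/(2k)\qquad\text{if }Q\supset[-1,1]^d\text{ and }\tau\le2/T.
\end{equation}

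\begin{lemma}[A doubling scale]\label{lem:scale}
There is an integer $T$ with $T_0\le T\le4k^{1/m}T_0$ such that, for all $\tau_1,\tau_2\in[1/T,2/T]$,
\[
F_T\big(e^{3L}\gamma_{\tau_1}|_{[-3,3]^d}\big)\le C^m\,F_T\big(e^{L}\gamma_{\tau_2}|_{[-1,1]^d}\big).
\]
\end{lemma}

\begin{proof}
Let $N_T$ be the minimum of $F_T(e^{mT}\gamma_\tau)$ over $\tau\in[1/T,2/T]$. We claim that at every scale $T\ge T_0$,
\begin{equation}\label{eq:compare}
F_T\big(e^{3L}\gamma_{\tau_1}|_{[-3,3]^d}\big)\le5N_{\lambda T}.
\end{equation}
Let $A$ be the matrix that defines the left side, and let $A'=A_{\lambda T}(e^{\lambda L}\gamma_{\tau'})$ attain $N_{\lambda T}$. Let $r$ be the number of eigenvalues of $A'$ that are at least $e^L$. Then $N_{\lambda T}\ge rL$, and $r\ge1$ by \eqref{eq:one}.

Let $\Omega=\{j:U(x_j/T)\le5m\}$. By \eqref{eq:U}, $u_{\lambda T}(x_j)\ge e^{-5\sqrt\lambda L}$ on $\Omega$. For $\xi\in\C^\Omega$ put $\zeta_j=\sqrt{p^T_j}\,\xi_j$ and $\xi'_j=\zeta_j/\sqrt{p_j^{\lambda T}}$, and define $\psi$ as in Lemma \ref{lem:extra}. If $\|\xi\|_2=1$, then $\|\zeta\|_1\le1$, $\|\xi'\|_2^2\le e^{5\sqrt\lambda L}$, and
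\[
\xi^*A\xi=e^{3L}\int_{[-3,3]^d}|\psi|^2\,d\gamma_{\tau_1},\qquad\xi'^*A'\xi'=e^{\lambda L}\int|\psi|^2\,d\gamma_{\tau'}.
\]
On a subspace of $\C^\Omega$ of codimension at most $r$ we have $\xi'^*A'\xi'\le e^L\|\xi'\|_2^2$. For unit vectors $\xi$ in this subspace, $\|\psi\|_{L^2(\gamma_{\tau'})}\le e^{-\lambda L/4}$. Lemma \ref{lem:extra} then gives $\xi^*A\xi\le2e^{-2L}$.

So the block of $A$ indexed by $\Omega$ has at most $r$ eigenvalues above $2e^{-2L}$, and none above $e^{3L}$. The complementary block has trace at most $e^{-2L}$. By Fischer's inequality for determinants,
\[
\log\det(I+A)\le4rL+(2k+1)e^{-2L}\le5rL.
\]
This proves \eqref{eq:compare}.

At every scale, $mT/2\le N_T\le2kmT$. Let $T$ be the first of the scales $T_0,\lambda T_0,\lambda^2T_0,\dots$ with $N_{\lambda T}\le\lambda^{m+1}N_T$. It exists, and it satisfies $(T/T_0)^{m+1}mT_0/2\le2kmT$. Hence $T\le4k^{1/m}T_0$. Finally, Lemma \ref{lem:edge}(a) and \eqref{eq:one} give $N_T\le2e^{240m}F_T(e^L\gamma_{\tau_2}|_{[-1,1]^d})$.
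\end{proof}

\paragraph{Finding a nearly diagonal matrix.} We average over the position of the box. Let $\chi(t)=\cos(\pi t/2)$, and let $y\in[-1,1]^d$ be random with density $\prod_a\chi(y_a)^2$. For parameters $(\tau,E)$, define
\[
A_y=A_T\big(e^E\gamma_\tau|_{y+[-2,2]^d}\big),\qquad\Psi_y=\log(I+A_y),\qquad\Phi=\EE\,\Psi_y^2,
\]
\[
\bar F(\tau,E)=\EE\tr\Psi_y,\qquad\bar G(\tau,E)=\int_{-\infty}^E\bar F(\tau,E')\,dE'.
\]
Then $\bar G=\EE\tr\mathcal D(A_y)$, where $\mathcal D(t)=\int_0^t\log(1+u)\,du/u$.

\begin{lemma}[Commutator bound]\label{lem:comm}
There are universal constants $C_1,C_2\ge1$ such that, for $\tau\in[1/T,2/T]$ and $E\in[2L,3L]$,
\[
\sum_{i,j}|(\Phi^{1/2})_{ij}|^2\,\|x_i-x_j\|_2^2\le C_1\,\partial_\tau\bar F+C_2m(\bar F+\bar G).
\]
Moreover $\tr\Phi\ge\max\{1,\,2(\bar G-\bar F)\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:one} and Lemma \ref{lem:matrix}(a), each of $\tr\Phi$, $\bar F$ and $\bar G$ is at least $1$, and $\bar G\le\frac12\tr\Phi+\bar F$. With $X_a=\diag((x_j)_a)$, the sum to be bounded is $\sum_a\|[X_a,\Phi^{1/2}]\|_F^2$.

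\emph{Dependence on the box.} Let $o_a(y,E)$ be the $a$th term of the sum in Lemma \ref{lem:edge}(b), and put $O_a=\int_{-\infty}^Eo_a(y,E')\,dE'$. Neither depends on $y_a$. By that lemma,
\begin{equation}\label{eq:osc}
\sum_a\EE\,o_a\le Cm\bar F,\qquad\sum_a\EE\,O_a\le Cm\bar G.
\end{equation}
As $y_a$ varies, $A_y$ stays between the matrices belonging to $Q^{a,-}$ and $Q^{a,+}$. So $\tr\Psi_y$ varies by at most $o_a$. By Lemma \ref{lem:matrix}(a), $\Psi_y$ stays within Frobenius distance $\sqrt{2O_a}$ of a fixed matrix.

\emph{Dependence on the center.} Fix $a$. Let $A_{y,\theta}$ and $\Psi_{y,\theta}$ be defined with the same box but with the Gaussian centered at $\theta e_a$. A dot denotes $\partial_\theta$ at $\theta=0$. A change of variables gives
\begin{equation}\label{eq:cov}
e^{i\theta X_a}\Psi_ye^{-i\theta X_a}=\Psi_{y+\theta e_a,\theta}.
\end{equation}
In particular $\tr\Psi_{y,\theta}=\tr\Psi_{y-\theta e_a}$. Lemma \ref{lem:matrix}(b) now yields
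\[
\|\dot\Psi_y\|_F^2\le\tr\big((I+A_y)^{-1}\ddot A_y\big)-\partial_{y_a}^2\tr\Psi_y.
\]
Both $\chi^2$ and its derivative vanish at $\pm1$. Two integrations by parts therefore give $|\EE\,\partial_{y_a}^2\tr\Psi_y|\le C\,\EE\,o_a$. By the heat equation, the sum of the matrices $\ddot A_y$ over $a$ is $2\partial_\tau A_y$. Put $J_a=\EE\|\dot\Psi_y\|_F^2+\EE\,O_a$. With \eqref{eq:osc} we obtain
\begin{equation}\label{eq:J}
\sum_aJ_a\le2\partial_\tau\bar F+Cm(\bar F+\bar G).
\end{equation}

\emph{The commutator.} Differentiating the square of \eqref{eq:cov} gives
\[
i[X_a,\Phi]=\EE\,\partial_{y_a}(\Psi_y^2)+\EE\,(\dot\Psi_y\Psi_y+\Psi_y\dot\Psi_y).
\]
We test this against a Hermitian matrix $Y$, noting that $\EE\|Y\Psi_y\|_F^2=\tr(\Phi Y^2)$. By Cauchy--Schwarz, the second term contributes at most $2\sqrt{J_a\tr(\Phi Y^2)}$.

For the first term, fix the coordinates other than $y_a$ and put $\bar\Psi=\int\chi^2\Psi_y\,dy_a$. Integration by parts gives
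\[
\int\chi^2\,\partial_{y_a}(\Psi_y^2)\,dy_a=-2\int\chi\chi'\,\big((\Psi_y-\bar\Psi)\Psi_y+\bar\Psi(\Psi_y-\bar\Psi)\big)\,dy_a.
\]
Here $\|\Psi_y-\bar\Psi\|_F^2\le8O_a$, and $\|Y\bar\Psi\|_F^2\le\int\chi^2\|Y\Psi_y\|_F^2\,dy_a$ by convexity. Since $\int\chi'^2$ is a constant, the first term contributes at most $C\sqrt{J_a\tr(\Phi Y^2)}$.

Thus $|\tr(Y[X_a,\Phi])|^2\le CJ_a\tr(\Phi Y^2)$ for every Hermitian $Y$. Lemma \ref{lem:matrix}(c) gives $\|[X_a,\Phi^{1/2}]\|_F^2\le CJ_a$. Sum over $a$ and use \eqref{eq:J}.
\end{proof}

The separation of the points enters only in the next lemma.

\begin{lemma}[Main technical lemma]\label{lem:main}
There is a universal constant $K$ with the following property. Suppose that $\|x_i-x_j\|_2^2\ge Km$ for $i\ne j$. Then there are a scale $T\in[T_0,4k^{1/m}T_0]$ and a random vector $s\in[-10,10]^d$ such that
\[
\EE e^{\ip{\theta}{s}}\le e^{7\|\theta\|_2^2/(2T)}\quad\text{for all }\theta,\qquad\EE|g(s)|^2\ge\frac{e^{-6L}}{4k}.
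\]
\end{lemma}

\begin{proof}
Take $T$ from Lemma \ref{lem:scale}, and let $G_0$ be the minimum of $\bar G(\tau,2L)$ over $\tau\in[1/T,2/T]$. The function $\bar F$ increases with $E$ and is at most $e^E$. So $\bar G(\tau,2L)\ge L\bar F(\tau,L)$ and $\bar G(\tau,3L)\le3L\bar F(\tau,3L)+1$. Lemma \ref{lem:scale} therefore gives a universal constant $C_3$ with
\begin{equation}\label{eq:slow}
\bar G(2/T,3L)\le C_3^m\,G_0.
\end{equation}
Set $K=\max\{4C_2,12C_1C_3\}$, and take $C_0\ge K$.

We claim that $\Phi$ is nearly diagonal at some point of the rectangle $[1/T,2/T]\times[2L,3L]$. Suppose not. Then Lemma \ref{lem:comm} and the separation give, throughout the rectangle,
\[
\frac{Km}2(\bar G-\bar F)\le\frac{Km}4\tr\Phi\le C_1\partial_\tau\bar F+\frac{Km}4(\bar F+\bar G).
\]
With $b=Km/(4C_1)$ this reads $b\bar G\le\partial_\tau\bar F+3b\bar F$. Hence the function $H=e^{3b(\tau-1/T)}\bar G$ satisfies
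\[
H\ge G_0,\qquad\partial_EH\ge0,\qquad\partial_\tau\partial_EH\ge bH.
\]
Integrating twice gives $H(\tau,E)\ge b\int_{2L}^E\int_{1/T}^\tau H$. The rectangle has area $m$, so iterating this inequality $m$ times gives
\[
H(2/T,3L)\ge G_0\,\frac{(bm)^m}{(m!)^2}\ge G_0\,(b/m)^m\ge(3C_3)^mG_0.
\]
On the other hand $3b/T\le m$, so \eqref{eq:slow} gives $H(2/T,3L)\le(eC_3)^mG_0$. This contradiction proves the claim.

Fix $(\tau,E)$ at which $\Phi$ is nearly diagonal, and let $\alpha=e^E\gamma_\tau|_{[-3,3]^d}$. Since $\log^2(1+t)\le t$, we have $\Psi_y^2\preceq A_y\preceq A_T(\alpha)$, and so $\Phi\preceq A_T(\alpha)$. Apply Lemma \ref{lem:sign} to the weights $w_ju_T(x_j)$. Their exponential sum is $\EE\,g(\,\cdot+\zeta_T)$.

Let $s',s''$ be samples of $\gamma_\tau$ conditioned on $[-3,3]^d$, independent of each other and of $\zeta_T$. Put $s=s'-s''+\zeta_T$. Jensen's inequality gives $\EE|g(s)|^2\ge e^{-2E}/(4k)\ge e^{-6L}/(4k)$. The other two properties follow from \eqref{eq:zeta}, because the conditioning only decreases the even moments of each Gaussian coordinate.
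\end{proof}

\paragraph{Removing the dimension.} A typical sample from Lemma \ref{lem:main} has Euclidean norm of order $\sqrt{d/T}$. We reduce the norm by taking midpoints repeatedly, which keeps us inside the cube.

\begin{lemma}[A short frequency]\label{lem:mid}
Under the hypothesis of Lemma \ref{lem:main}, some $s$ with $\|s\|_\infty\le10$ and $\|s\|_2^2\le280m$ satisfies $|g(s)|\ge\exp(-Cmk^{1/m}\log(kd))$.
\end{lemma}

\begin{proof}
Let $S_j$ be the mean of $2^j$ independent copies of the vector in Lemma \ref{lem:main}. Put $q_j=\PP(|g(S_j)|\ge e^{-4L}k^{-j})$. Since $|g|\le1$,
\[
q_0\ge e^{-6L}/(4k)-e^{-8L}\ge2k^2e^{-9L}.
\]
Let $S$ have the law of $S_j$ conditioned on the event that defines $q_j$. Lemma \ref{lem:spread}, applied to the pair $(S/2,S/2)$, gives $q_{j+1}\ge q_j^2/(2k^2)$. By induction $q_j\ge2k^2e^{-9L2^j}$.

We have $\EE e^{\ip{\theta}{S_j}}\le e^{\sigma^2\|\theta\|_2^2/2}$ with $\sigma^2=7/(2^jT)$. Averaging over a Gaussian $\theta$ gives $\EE\exp(\|S_j\|_2^2/(4\sigma^2))\le2^{d/2}$. Hence
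\[
\PP(\|S_j\|_2^2>280m)\le2^{d/2}e^{-10L2^j}.
\]
For $j=\lceil\log_2d\rceil$ this is less than $q_j$. So some value $s$ of $S_j$ has $\|s\|_2^2\le280m$ and $|g(s)|\ge e^{-4L}k^{-j}$. Finally, use $L\le4mk^{1/m}T_0$ and $\log k\le mk^{1/m}$.
\end{proof}

\begin{lemma}[Reduction to polynomial dimension]\label{lem:dim}
For any $k$ distinct points in $\R^d$ there are a set $I$ of coordinates and a subspace $\mathcal W\subset\R^{I^c}$ with the following properties. The space $\R^I\oplus\mathcal W$ has dimension at most $5k^6$. Orthogonal projection onto it shrinks each pairwise distance by a factor at most $2$. Every $s\in\mathcal W$ satisfies $\|s\|_\infty\le\|s\|_2/k$.
\end{lemma}

\begin{proof}
Consider the pairwise differences, normalized to unit length. There are at most $k^2$ of them. Let $I$ be the set of coordinates in which one of them has modulus at least $1/(2k^2)$. Then $|I|\le4k^6$.

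Let $Y$ be the matrix whose columns are the restrictions of these vectors to $I^c$. Its rows have norm at most $1/(2k)$. Let $\mathcal W$ be spanned by its left singular vectors with singular value at least $1/2$. Each column of $Y$ is within $1/2$ of $\mathcal W$, which gives the claim on distances. Each $s\in\mathcal W$ equals $Y\xi$ with $\|\xi\|_2\le2\|s\|_2$, which gives the last claim.
\end{proof}

\section{Discussions}

\subsection{Connection with learning mixtures}\label{sec:mix}

Suppose that we observe independent samples of $Y=\mu^{(J)}+Z$. Here $\PP(J=j)=w_j\ge w_{\min}$, and $Z$ is independent of $J$, has a known law, is centered, and has covariance at most $\sigma^2I$. If $\varphi$ is the characteristic function of $Z$, then $\EE e^{i\pi\ip{s}{Y}}=f(s)\varphi(\pi s)$.

Huang and Kakade used this identity for Gaussian noise. They needed $\Delta\gtrsim\sigma\sqrt d$, because their frequencies have Euclidean norm at least of order $\sqrt d/\Delta$. The set $\K_m$ has no such dependence on $d$.

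\begin{theorem}[Mixtures at constant separation]\label{thm:mix}
Let $\epsilon\le\min\{\Delta,1\}$. The means can be estimated to within $\epsilon$, with probability $0.9$, from $e^{B}\poly(d,1/w_{\min},1/\epsilon)$ samples in each of the following cases.
\begin{enumerate}
\item[(a)] $Z$ has independent coordinates, $\Delta\ge C\sqrt m\,\sigma$, and $B=O(mk^{1/m}\log k)$.
\item[(b)] $Z$ is arbitrary, $\Delta\ge Cm\sigma$, and $B=O(mk^{1/m}\log k)$.
\item[(c)] $Z$ is log-concave, $\Delta$ is arbitrary, and $B=O\big((mk^{1/m}+e^{Cm\sigma/\Delta})\log k\big)$.
\end{enumerate}
Conversely, let $d\ge m$, $k^{1/m}\ge C\log k$, $w_{\min}=1/(3k)$ and $\Delta\le\min\{\sqrt m\,\sigma/500,\,1/(10k)\}$. Then for some $Z$ with independent coordinates, accuracy $\Delta/3$ requires $\exp(ck^{1/m})$ samples.
\end{theorem}

For large constant $\Delta/\sigma$, the worst-case sample complexity over product noise is therefore $\exp(k^{\Theta(\sigma^2/\Delta^2)})$, apart from the polynomial factors. For log-concave noise and any constant $\Delta/\sigma>0$, the choice $m=\lfloor\sqrt{\log k}\rfloor$ gives $B=e^{O(\sqrt{\log k})}=k^{o(1)}$.

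\begin{proof}
Let $r=3C_*m/\Delta$. With probability $0.99$, the empirical characteristic function has Lipschitz constant at most $C\sqrt d(1+\sigma)$. By Hoeffding's inequality and a net, it is within $\epsilon_1$ of $f(s)\varphi(\pi s)$ on the whole ball $\|s\|_2\le2r$, with probability $0.9$, after
\[
O\big(d\,\epsilon_1^{-2}\log(2+rd(1+\sigma)/\epsilon_1)\big)
\]
samples. By Lemma \ref{lem:aperture}, it suffices to turn this into an estimate of $f$ on $3\K_m$ with error $e^{O(B)}\epsilon_1$.

In case (b), $|\varphi(\pi s)|\ge1-\pi^2\sigma^2\|s\|_2^2/2\ge1/2$ on $3\K_m$. In case (a), $|\varphi(\pi s)|\ge\prod_a(1-\pi^2\sigma^2s_a^2/2)\ge e^{-m}$ there. In both cases we divide by $\varphi(\pi s)$.

In case (c), choose any exponential sum $f'$ with $k$ terms such that $f'(s)\varphi(\pi s)$ fits the empirical function to within $\epsilon_1$ on the ball. Fix $s\in3\K_m$, and put $\phi(t)=\varphi(\pi ts)$ and $b=1+\sigma r$. A centered log-concave variable of variance at most $1$ has $\EE e^{c|\cdot|}\le2$ \cite{LV}. So $\phi$ is analytic and bounded by $2$ in a strip $|\operatorname{Im}t|\le c/b$, and $\phi(0)=1$.

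Put $R_0=c/(2eb)$ and $t_0=0$. Apply Lemma \ref{lem:cartan} with $\eta=1/8$ repeatedly. This gives real points $t_{i+1}\in[t_i+R_0/2,\,t_i+R_0]$ with $\log(2/|\phi(t_i)|)\le C^i$. The first $O(b)$ discs of radius $R_0$ about these points cover $[0,2]$. Apply the lemma again on each of these discs, with $\eta=c/k^2$. We find that $|\phi|\ge k^{-e^{Cb}}$ on $[0,2]$, outside a set of measure less than $1/(8k^2)$.

Now let $t,t'$ be independent and uniform on $[0,1]$. The sum $f-f'$ has at most $2k$ terms. By Lemma \ref{lem:spread}, its modulus at $(1+t-t')s$ is at least $|f(s)-f'(s)|/(2k)$ with probability at least $1/(8k^2)$. The density of $1+t-t'$ is at most $1$, so this occurs at a point outside the exceptional set. Hence $|f(s)-f'(s)|\le4k\epsilon_1k^{e^{Cb}}$, as required.

For the converse, let each coordinate of $Z$ have density proportional to $(\sin z/z)^4$, rescaled to variance $\sigma^2$. Then $\varphi(\pi s)=0$ unless $\|s\|_\infty\le2/\sigma$. Normalize the two signals of Lemma \ref{lem:lower} to have mass $1$. Only the first $m$ coordinates carry information. By Plancherel's theorem, the two mixture densities on $\R^m$ are at $L^2$ distance at most $(C/\sigma)^{m/2}e^{-mk^{1/m}/40}$.

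Apply Cauchy--Schwarz on the union of the cubes of half-side $M\sigma$ around the sources, and Chebyshev's inequality outside it. The $L^1$ distance is at most
\[
\sqrt{2k}\,(CM)^{m/2}e^{-mk^{1/m}/40}+2m/M^2.
\]
For $M=e^{k^{1/m}/40}$ this is at most $\exp(-ck^{1/m})$, which gives the lower bound.
\end{proof}

\subsection{Open problems}

Our two bounds on $\log\kappa$ differ by a factor $\log k$ and by a large constant factor in the cutoff. The factor $\log k$ is immaterial in the range of Theorem \ref{thm:law}. At $m\asymp\log k$, however, it makes our amplification quasi-polynomial, so our result does not subsume the polynomial guarantee of \cite{HK} at their larger cutoff. We do not know whether Theorem \ref{thm:ineq}, with both of its constraints on $s$, holds without this factor.

Theorem \ref{thm:mix} bounds only the number of samples, since its estimator searches over $\K_m$. It also leaves a gap for noise with dependent coordinates, where the logarithm of the worst-case sample complexity lies between $k^{\Omega(\sigma^2/\Delta^2)}$ and $k^{O(\sigma/\Delta)}$. We do not know which of the two is correct.

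\appendix
\section{Auxiliary lemmas}

\begin{lemma}[Matrix inequalities]\label{lem:matrix}
Let $\mathcal D(t)=\int_0^t\log(1+u)\,du/u$.
\begin{enumerate}
\item[(a)] For $t\ge0$ we have $0\le\mathcal D(t)-\frac12\log^2(1+t)\le\log(1+t)$. If $0\preceq A\preceq A'$, then
\[
\|\log(I+A')-\log(I+A)\|_F^2\le2\big(\tr\mathcal D(A')-\tr\mathcal D(A)\big).
\]
\item[(b)] If $A\succeq0$ depends smoothly on a parameter and $\Psi=\log(I+A)$, then
\[
\|\dot\Psi\|_F^2\le\tr\big((I+A)^{-1}\ddot A\big)-\tr\ddot\Psi.
\]
\item[(c)] Let $X$ be Hermitian, $\Phi\succeq0$ and $J\ge0$. If $|\tr(Y[X,\Phi])|^2\le J\tr(\Phi Y^2)$ for all Hermitian $Y$, then $\|[X,\Phi^{1/2}]\|_F^2\le J/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative of $\mathcal D(t)-\frac12\log^2(1+t)$ is $\log(1+t)/(t(1+t))$, which lies in $[0,1/(1+t)]$. This gives the scalar bounds. Put $\Psi=\log(I+A)$ and $\Psi'=\log(I+A')$. The logarithm is operator monotone, so $0\preceq\Psi\preceq\Psi'$, and therefore $\|\Psi'-\Psi\|_F^2\le\tr\Psi'^2-\tr\Psi^2$. The ordered eigenvalues of $A'$ dominate those of $A$, and $\mathcal D(t)-\frac12\log^2(1+t)$ is increasing. The claim follows.

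(b) Work in an eigenbasis of $I+A$, with eigenvalues $b_i$. Then
\[
\dot\Psi_{ij}=\dot A_{ij}\,\frac{\log b_i-\log b_j}{b_i-b_j},
\]
where the quotient means $1/b_i$ if $b_i=b_j$. The quotient is at most $1/\sqrt{b_ib_j}$. Hence $\|\dot\Psi\|_F^2\le\tr\big(((I+A)^{-1}\dot A)^2\big)$. Differentiating $\tr\Psi=\log\det(I+A)$ twice shows that this equals the right side.

(c) Work in an eigenbasis of $\Phi$, with eigenvalues $b_i$. Put $B=i[X,\Phi]$ and $Y_{ij}=B_{ij}/(b_i+b_j)$, with $0/0=0$. Let
\[
\mathcal I=\sum_{i,j}|X_{ij}|^2\frac{(b_i-b_j)^2}{b_i+b_j}.
\]
Then $\tr(YB)=\mathcal I$ and $\tr(\Phi Y^2)=\mathcal I/2$, so $\mathcal I\le J/2$. Finally, $(\sqrt{b_i}-\sqrt{b_j})^2\le(b_i-b_j)^2/(b_i+b_j)$.
\end{proof}

\begin{lemma}[Hermite coefficients]\label{lem:hermite}
For real $s$ and $\tau>0$, write $\cos(sz)e^{\tau z^2/2}=\sum_{n\ge0}a_n(\tau z^2/2)^n/n!$. Then $|a_n|\le e^{s^2/(2\tau)}$.
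\end{lemma}

\begin{proof}
The generating function of the Hermite polynomials gives $a_n=P(s/\sqrt{2\tau})$, where $P=H_{2n}/H_{2n}(0)$. The case $n=0$ is trivial. For $n\ge1$, the even function $P$ satisfies $P''=2uP'-4nP$. So $\mathcal E=P^2+P'^2/(4n)$ has $\mathcal E(0)=1$ and $\mathcal E'=uP'^2/n\le4u\mathcal E$ for $u\ge0$. Hence $P(u)^2\le e^{2u^2}$.
\end{proof}

\begin{lemma}[Cartan's minimum modulus estimate {\cite[Lecture 11]{Levin}}]\label{lem:cartan}
Let $\phi$ be analytic with $|\phi|\le M$ on the disc $|t-t_0|\le2eR_0$. Suppose that $\phi(t_0)\ne0$, and let $0<\eta\le1/2$. Then
\[
\log\frac{M}{|\phi(t)|}\le C\log(1/\eta)\,\log\frac{M}{|\phi(t_0)|}
\]
for all $|t-t_0|\le R_0$ outside a union of discs whose radii sum to at most $\eta R_0$.
\end{lemma}

\end{document}
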